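# Limits of Order-based Scheduling on a Fault-prone Parallel System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m\ge2$ identical machines that crash and restart adversarially and take tasks, with sizes in $[1,\rho]$, from a shared repository. Zavou and Fernández Anta proved speedup guarantees for every work-conserving algorithm that avoids redundant executions whenever $m^2$ tasks are pending. We ask when such an algorithm exists. We study deterministic work-conserving algorithms that lose their memory in a crash and are *order-based*: they see all sizes, but use arrival times only for sorting.

For $1<\rho\le4$, exactly $m^2$ pending tasks are necessary and sufficient. For general $\rho$, no function of $m$ suffices, because $(1-o(1))\log^*\rho$ tasks are necessary. On the other hand, $O((\log^*\rho)^{m-1})$ suffice for every fixed $m$. For two machines the answer is therefore $\Theta(\log^*\rho)$.

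We then determine the completed-load ratio of the non-redundant version of Longest-In-System for every speedup $s\ge\max\{\rho,2\}$. It equals $\min\{1,s/\sigma\}$, where $\sigma=1+m\rho/(m+\rho-1)$.

## 1 Introduction

Large computing platforms lose and regain machines all the time, and a central scheduler is one more component that can fail. An alternative is to keep the tasks in a passive repository and let each machine choose for itself. The repository learns of an execution only when it ends, so two machines may spend their time on the same task.

The usual remedy is to send different machines to well-separated positions of the list of pending tasks. This works only if the list is long enough. How long is not obvious, because a large task drifts towards the front while other machines complete small ones. In this paper we study the necessary length, which we call the *threshold*. We also measure how much load the Longest-In-System (LIS) policy loses to the same drift.

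**Related Work.** Georgiou and Kowalski [4] introduced the competitive analysis of dynamically injected tasks under crashes and restarts. The repository model is due to Fernández Anta, Georgiou, Kowalski and Zavou [2]. Their algorithm $(m,\beta)$-LIS, with $\beta\ge\rho$, places the machines $\beta m$ positions apart and has threshold $\beta m^2$. Their GroupLIS algorithms instead need $m^2$ pending tasks of one size.

Our starting point is the work of Zavou and Fernández Anta [1]. Their Theorems 4 and 5 give completed-load ratio $1/\rho$ at speedup $\rho$, and ratio $1$ at speedup $1+\rho$, to every work-conserving algorithm with threshold $m^2$. They do not show that this hypothesis can be met when sizes range over an interval. They also show that $m$-LIS is not 1-competitive when $m=s=\rho=2$, although LIS on one machine is 1-competitive for $s\ge\max\{\rho,2\}$ [3]. They ask for the exact relation between $m$, $s$ and the ratio of LIS, and whether a speedup below $1+\rho$ can suffice. For one machine and finitely many sizes, Böhm, Jeż, Sgall and Veselý [5] later showed that speedup 4 suffices and that about 2.618 can be necessary.

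Our tools come from local symmetry breaking. We use the deterministic coin tossing of Cole and Vishkin [6], applied to a sequence as in [10]. Linial [7] proved that its $\log^*$ running time is optimal, and Naor and Stockmeyer [8] used Ramsey's theorem to make local algorithms order-invariant. The closest argument to our lower bounds is by Berger, Kuszmaul, Polak, Tidor and Wein [9]. They shift a Ramsey-homogeneous set of tasks to bound the switching cost of memoryless worker assignments.

**Contributions.** Let $T(m,\rho)$ be the smallest threshold of an order-based algorithm, as defined in Section 2. Table 1 lists our results.

| Setting | Earlier result | This paper |
|---|---|---|
| Threshold, $1<\rho\le4$ | $T\le\lceil\rho\rceil m^2$ [2] | $T=m^2$ (Th. 1) |
| Threshold, $\rho\ge2$ | no lower bound known to us | $T\ge\log^*\rho-\log^*\log^*\rho-O(1)$ (Th. 2) |
| Threshold, $\rho\ge2$, fixed $m$ | $T=O(\rho)$ [2] | $T=O((\log^*\rho)^{m-1})$ (Th. 3) |
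| $m$-LIS, $s\ge\max\{\rho,2\}$ | ratio $<1$ for $m=s=\rho=2$ [1] | ratio $\le\min\{1,s/\sigma\}$ (Th. 4) |
| $(m,\beta)$-LIS, integer $\beta\ge\rho$, $s\ge\max\{\rho,2\}$ | ratio $1$ on one machine [3] | ratio $=\min\{1,s/\sigma\}$ (Th. 4) |

*Table 1. Summary of results, with $\sigma=1+m\rho/(m+\rho-1)$.*

Among order-based algorithms, then, the number $m^2$ in [1] cannot be lowered even by one when $\rho>1$. For large enough $\rho$, no such algorithm satisfies the hypothesis of Theorems 4 and 5 of [1]. Yet the dependence on $\rho$ is far milder than linear, because the sizes themselves can serve as names that break symmetry.

Theorem 4 answers the first question of [1] for the non-redundant version of LIS. For $\rho>1$, that version is 1-competitive exactly when $s\ge\max\{\rho,\sigma\}$. This value is below $1+\rho$, which answers the second question, and it tends to $1+\rho$ as $m$ grows.

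## 2 Model and Definitions

We use the model of [1, 2]. There are $m\ge2$ machines, numbered $0,\dots,m-1$, running with speedup $s\ge1$. A live machine repeatedly *gets* the pending tasks, executes one of them, and *informs* the repository, which removes that task. Algorithms are deterministic and work-conserving: a machine never abandons a task, and never idles while tasks are pending.

**Event ordering.** Repository operations take no time. At any instant, informs come first, then injections, then gets.

**Tasks.** A task $x$ has size $\pi(x)\in[1,\rho]$ and takes time $\pi(x)/s$. The pending tasks form a *list* in order of arrival, with ties broken by a fixed rule. Positions are numbered from 1. The position of a task never increases.

**Machine Crashes and Restarts.** An adversary controls injections, crashes and restarts. A crash destroys the current execution and the machine's memory [2]. A *life* is the interval from a restart to the next crash.

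The model of [1] requires that some machine be alive at all times. A life shorter than $1/s$ completes nothing, so every pattern below can be padded with such lives to meet this requirement.

**Notation.** Logarithms are binary, and $\log^*z$ is the number of applications of $\log$ needed to bring $z$ to at most 1. The *class* of $x$ is $\lfloor\log\pi(x)\rfloor$. There are $L=\lfloor\log\rho\rfloor+1$ classes.

**Definition 1.** An algorithm is *order-based* if each choice of a machine depends only on its number, the system parameters, and the sequences of sizes in the lists it has obtained since its last restart.

The pseudo-code of every algorithm in [1, 2] is order-based.

**Efficiency Measures.** An execution is *full* if it ends with an inform. The next definition follows Lemma 1 of [1].

**Definition 2.** An algorithm has *threshold* $T$ if, in every time interval throughout which at least $T$ tasks are pending, no two full executions contained in the interval are of the same task.

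An algorithm with threshold $T$ also has every larger threshold. Our bounds on $T(m,\rho)$ hold for every $s$.

An algorithm is *$\alpha$-competitive* if, at all times, the total size of its completed tasks is at least $\alpha$ times that of any offline algorithm $X$ without speedup, minus a constant depending only on the system parameters. Its *ratio* is the supremum of such $\alpha$, and is at most 1.

**Observation 1.** Consider pairwise non-overlapping full executions of tasks of size at least $\pi(x)/2$. At most two of them end strictly inside a given execution of $x$.

Indeed, the first and the third would end at least $\pi(x)/s$ apart.

## 3 Small Size Ratio

### 3.1 Algorithm Squares

Let $\rho\le4$. Tasks of size at most 2 form the *short* band, and the others form the *long* band. The *index* of a task is its position among the pending tasks of its band.

```
Algorithm 1: Squares (for machine p)
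Repeat
    Get the list
    If it has fewer than m² tasks then execute the first task
    else if it has at least (p+1)² short tasks then
        execute the short task of index (p+1)²
    else execute the long task of index (m−p)²
    Inform the repository
```

*Algorithm description.* The algorithm refines the spacing idea of [2] by using growing gaps, and by ordering the machines oppositely in the two bands. The chosen task exists, since otherwise the list would have at most $(p+1)^2+(m-p)^2-2\le m^2-1$ tasks.

An execution has *order* $j$ if its task has index $j^2$ when it is chosen. For each band and each $j\ge2$, only one machine makes executions of order $j$.

**Lemma 1.** While an execution of order $j\ge2$ is running and its task is pending, the task has index in $((j-1)^2,j^2]$.

*Proof.* Indices never increase. Consider the earliest violation of the lower bound. Let it concern a task $x$ chosen at time $t$, and count the removals since $t$ of tasks ahead of $x$ in its band.

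An execution of order $k>j$ removes no such task. If it began at $t$ or later, it chose a task behind $x$. If it began earlier, its task had index above $(k-1)^2\ge j^2$ at time $t$. The only machine of order $j$ is busy with $x$.

For each $k<j$, the executions of order $k$ that remove tasks do not overlap. For $k\ge2$ they run on one machine, and for $k=1$ two overlapping ones would have chosen the same task. By Observation 1, each such order accounts for at most two removals. Hence $x$ has index at least $j^2-2(j-1)=(j-1)^2+1$, a contradiction. ∎

**Lemma 2.** Squares has threshold $m^2$.

*Proof.* Suppose two machines fully execute the same task, both starting with at least $m^2$ tasks pending. The later one starts while the earlier one is running and the task is pending. By Lemma 1, and because a task of index 1 keeps that index, the two executions have the same order. But with at least $m^2$ tasks pending, different machines use different orders in a band. ∎

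The same proof gives $T(m,\rho)\le Lm^2$ for every $\rho$. Use the classes as bands, and let machine $p$ take index $(p+1)^2$ in the lowest class with at least $m^2$ tasks, or the first task if there is no such class.

### 3.2 A Matching Lower Bound

Fix an order-based algorithm and an integer $N$. A set $H$ of sizes is *uniform* for machine $p$ if there is a position $a_p$ such that, whenever $p$ restarts on a list of $N$ strictly increasing sizes from $H$, it chooses position $a_p$.

Color each $N$-set of sizes by the positions that the machines choose when restarted on it. By Ramsey's theorem, every large enough finite set of sizes has a subset of any prescribed cardinality that is uniform for all machines.

Given $H$, the adversary injects tasks with its $N$ smallest sizes, in increasing order. Whenever a task is removed, it injects a task with the next size of $H$ at the same instant. The list thus always consists of $N$ increasing sizes. To *run a machine once* means to restart it, let it finish one execution, and crash it just afterwards.

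**Lemma 3.** If $\rho>1$, no order-based algorithm has threshold $m^2-1$.

*Proof.* Let $N=m^2-1$, and take a set $H\subset[1,\rho]$ of $N+2m$ sizes that is uniform for all machines. For this proof, number the machines $1,\dots,m$ so that $a_1\le\dots\le a_m$.

Since $1+\sum_{j=1}^{m-1}(2j+1)=m^2>N$, some $j$ has $d=a_{j+1}-a_j\le2j$. Take the smallest such $j$, so that $a_1,\dots,a_j$ are distinct. Put $d_1=\min\{d,j\}$ and $d_2=d-d_1\le j$. Choose $\varepsilon>0$ so that $s\varepsilon$ is smaller than 1 and than every difference between two sizes in $H$. The adversary acts as follows.

1. It runs machines $1,\dots,d_1$ once, timing them to finish at distinct instants of $(t,t+\varepsilon)$. All of them start before $t$.
2. At time $t$ it restarts machine $j+1$, which chooses the task $x$ at position $a_{j+1}$.
3. At time $t+\varepsilon$, when $x$ is at position $a_j+d_2$, it runs machines $1,\dots,d_2$ once.

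The tasks chosen in step 3 are distinct and ahead of $x$, so they are smaller than $x$. By the choice of $\varepsilon$, they are completed strictly before $x$. At that point $x$ is at position $a_j$.

The adversary now runs machine $j$ once, and it chooses $x$. Machine $j+1$ is crashed after it finishes. Both executions of $x$ are full, and $N$ tasks are pending throughout. ∎

Lemmas 2 and 3 give the exact threshold.

**Theorem 1.** For order-based algorithms, $T(m,\rho)=m^2$ whenever $m\ge2$ and $1<\rho\le4$.

## 4 Large Size Ratio

### 4.1 The Threshold Is Unbounded

Let $R_k(n;q)$ be the least integer such that every $q$-coloring of the $k$-subsets of a set of that cardinality has a monochromatic $n$-subset.

**Lemma 4.** If an order-based algorithm has threshold $N\ge2$, then $L<R_N(2N;N^2)$.

*Proof.* Otherwise the sizes $1,2,4,\dots,2^{L-1}$ contain a set $H$ of $2N$ sizes that is uniform for machines 0 and 1. By symmetry, assume $a_0\le a_1$. Inject tasks as in Section 3.2.

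Run machine 1 once, and let $x$ be its task. Meanwhile, run machine 0 once, $a_1-a_0$ times in succession. Each run removes a task ahead of $x$. The sizes of these tasks are distinct powers of two below $\pi(x)$, so they sum to at most $\pi(x)-1$.

With short enough pauses between the runs, $x$ therefore reaches position $a_0$ while machine 1 is still executing it. One more run of machine 0 executes $x$ again. At most $2N$ tasks are injected, and $N$ are pending throughout. ∎

The Erdős–Rado bound gives $\log^*R_N(2N;N^2)\le N+\log^*N+O(1)$; see the Appendix. Since $\rho<2^L$, we obtain the following.

**Theorem 2.** For $m\ge2$ and $\rho\ge2$, every threshold of an order-based algorithm is at least
$$\log^*\rho-\log^*\log^*\rho-O(1),$$
where the constant is absolute.

Both lower bounds remain true if the machines can also read integer labels that the adversary assigns in increasing order. To see this, fix the finite set of sizes, and color each $N$-set of labels by the table of first choices on all size sequences. The adversary then uses an infinite monochromatic set of labels. This argument does not cover consecutive labels or labels that measure real time.

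### 4.2 Algorithm Marks

Lemma 4 suggests that increasing lists are the difficult case. In such a list, everything ahead of a task may disappear while it runs. We therefore make the task recognizable from the larger tasks behind it.

A *stretch* is a contiguous part of the list. It is *$h$-sorted* if each of its tasks is preceded, within the stretch, by fewer than $h$ tasks of the same or a higher class.

We need a standard consequence of [6], proved in the Appendix.

**Lemma 5.** For all $n,S\ge2$, there are $R=O(S\log^*n)$ and a rule with the following property. Let $w$ be a word of distinct letters from an alphabet of size $n$. For each index $i\le|w|-R+1$, the rule decides from $w_i,\dots,w_{i+R-1}$ whether $i$ is *selected*. Selected indices are at least $S$ apart, and every $8S$ consecutive indices in this range include one.

**Lemma 6.** For each $h\ge2$, there are integers $r<\ell=O(h\log^*(Lh))$ and a notion of *$h$-marked* task with these properties.

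(a) A marked task has at least $r$ successors in the list. The first $r$, its *witnesses*, all have a higher class than it does. Being marked depends only on the classes of the task and these $r$ successors.

(b) In any list, two marked tasks are at least $h$ positions apart.

(c) Every $h$-sorted stretch of $\ell$ tasks contains a marked task together with its witnesses.

*Proof.* Consider an $h$-sorted stretch with classes $c_1,c_2,\dots$. Call index $i$ *low* if $c_i<c_j$ for all later indices $j$ of the stretch.

For a block $[i,i+h-1]$ inside the stretch, let $\mu(i)$ be the last index of minimum class in the block. Then $\mu(i)$ is low. Indeed, a task beyond the block with class at most $c_{\mu(i)}$ would have $h$ predecessors of the same or a higher class. No index in $[i,\mu(i))$ is low, so $\mu(i)$ is the first low index at or after $i$.

Give index $i$ the name
$$w_i=(c_{\mu(i)},\ \mu(i)-i).$$
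Distinct low indices have distinct classes, so all names are distinct. There are at most $Lh$ possible names, and $w_i$ depends only on the classes in its block. Apply Lemma 5 with $n=Lh$ and $S=2h$, and set $r=R+3h$ and $\ell=R+20h$.

Let $W$ consist of a task $x$, at index 1, and the next $r$ tasks. We call $x$ *marked* if $W$ is $h$-sorted, index 1 is low in $W$, and some index $i<\mu(2)$ is selected. Such an $i$ is at most $h$. Property (a) is immediate.

For (b), suppose that $x$ is marked through $i$, and that the task at index $e\in[2,h]$ of $W$ is marked too. Then $e$ is low in $W$, so $i<\mu(2)\le e$. The second mark supplies a selected index $i'\in[e,e+h-1]$. Its selection depends only on tasks inside $W$, so it is also selected in $W$. But $0<i'-i<2h$, contradicting Lemma 5.

For (c), take a selected index $i\in[h,17h-1]$ of the stretch. Let $e$ be the last low index with $e\le i$, which exists because $\mu(1)\le h$. Then $e\le i<\mu(e+1)$. The tasks $e,\dots,e+r$ lie in the stretch and are $h$-sorted, and $e$ is low among them. Hence task $e$ is marked. ∎

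Set $P_0=m$. For $p=1,\dots,m-1$, define
$$h_p=P_{p-1}+2m,\qquad P_p=P_{p-1}+m\ell_p,$$
where $\ell_p$ is given by Lemma 6 for $h=h_p$.

*Zone* 0 consists of positions $1,\dots,m$. For $p\ge1$, zone $p$ consists of the positions in $(P_{p-1},P_p]$, divided into $m$ stretches of length $\ell_p$. A task is *reserved against* $p$ if it is $h_q$-marked for some $q>p$.

```
Algorithm 2: Marks (for machine p)
Repeat
    Get the list
    If it has fewer than P_{m−1} tasks then execute the first task
    else if p = 0 then
        execute the first task of zone 0 not reserved against 0
    else
        Z ← first stretch of zone p with no task reserved against p
        If some task of Z has at least h_p predecessors in Z
           of the same or a higher class then
            execute the first such task            // shielded choice
        else
            execute the first h_p-marked task of Z
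            whose witnesses lie in Z               // marked choice
    Inform the repository
```

*Algorithm description.* Tasks only move forward, so a chosen task needs protection only from machines with smaller numbers. A shielded task has too many slow tasks ahead of it to reach their zones. A marked task may reach their zones, but they recognize it and skip it.

The choices are well defined. For $q>p$ we have $h_q>P_p$, so Lemma 6(b) allows at most one $h_q$-marked task in zone $p$. That zone therefore has at most $m-1$ tasks reserved against $p$. Thus machine 0 finds a task and every other machine finds a stretch $Z$. If $Z$ offers no shielded choice, it is $h_p$-sorted and Lemma 6(c) applies.

**Lemma 7.** Suppose machine $p\ge1$ is executing a pending task $x$.

(a) If the choice was shielded, the position of $x$ exceeds $P_{p-1}$.

(b) If the choice was marked, all witnesses of $x$ are pending. In particular, $x$ is still $h_p$-marked.

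*Proof.* (a) When it was chosen, $x$ had at least $h_p$ predecessors of size greater than $\pi(x)/2$. By Observation 1, at most $2(m-1)$ of them have been removed. So more than $P_{p-1}$ remain.

(b) Consider the earliest violation over all machines. Say that machine $p$ chose $x$ at time $t$, and that another machine $q$ removes a witness $y$ after $t$ and before this execution ends. Since $\pi(y)>\pi(x)$, machine $q$ began $y$ before $t$. So at time $t$ it was executing $y$, which lay in zone $p$ and was not reserved against $p$. We check each way in which $q$ could have chosen $y$.

- If the list had fewer than $P_{m-1}$ tasks, then $y$ was at position 1, ahead of zone $p$.
- Otherwise, if $q<p$, then $y$ was at position at most $P_q$, again ahead of zone $p$.
- If $q>p$ and the choice was shielded, then by (a) the position of $y$ at time $t$ exceeded $P_{q-1}\ge P_p$.
- If $q>p$ and the choice was marked, then $y$ was still $h_q$-marked at time $t$, since no violation had yet occurred. So it was reserved against $p$.

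Each case is a contradiction. ∎

**Theorem 3.** For every fixed $m\ge2$ and all $\rho\ge2$, the order-based algorithm Marks has threshold $O((\log^*\rho)^{m-1})$. In particular, $T(2,\rho)=\Theta(\log^*\rho)$.

*Proof.* Suppose machine $q$ chooses a task $x$ that another machine $p$ is executing, and both choices are made with at least $P_{m-1}$ tasks pending. The task lies in zone $q$ and has position at most $P_p$, so $q<p$. By Lemma 7, $x$ is either behind zone $q$ or reserved against $q$. This is a contradiction, so $P_{m-1}$ is a threshold.

If $P_{p-1}=O((\log^*\rho)^{p-1})$, then $\log^*(Lh_p)=O(\log^*\rho)$, and hence $P_p=O((\log^*\rho)^p)$. Induction gives the upper bound. The lower bound for $m=2$ is Theorem 2. ∎

## 5 Speedup

We turn to LIS. Let $\beta\ge1$ be an integer, and put $B=\beta m^2$ and $b_p=p\beta m+1$. In $(m,\beta)$-LIS, machine $p$ executes the task at position $b_p$ whenever at least $B$ tasks are pending. Its choices on shorter lists will not matter. The pseudo-code of $m$-LIS in [1] is the case $\beta=1$.

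For $\beta\ge\rho$ the algorithm has threshold $B$ [2], since at most $\beta(m-1)$ tasks are removed during one execution. Write
$$\kappa=\frac{m\rho}{m+\rho-1}\in[1,\rho],\qquad \sigma=1+\kappa.$$
In this section, $O(1)$ denotes a quantity bounded in terms of $m,\beta,\rho$ and $s$.

**Lemma 8.** If $\max\{\rho,2\}\le s<\sigma$, the ratio of $(m,\beta)$-LIS is at most $s/\sigma$, for every $\beta\ge1$.

*Proof.* Call tasks of size 1 *small* and tasks of size $\rho$ *large*. The adversary injects $b_{m-1}$ large tasks, followed by $n$ blocks. Each block has $m-1$ small tasks and then one large task. Behind the blocks it injects an ample supply of tasks for $X$, at least $B$ of them.

Machines live one at a time. The adversary restarts the highest-numbered machine $p\ge1$ for which position $b_p$ holds a small task and position $b_p+1$ a large one. If there is none, it restarts machine 0. The machine completes one task and is crashed $\varepsilon$ time before completing its second. The process stops when the last block's large task reaches position $b_{m-1}+1$.

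Each life moves a task forward by at most one position. Suppose a block's large task is at position $b_p+1$, with $p\ge1$, and is preceded by a small task. By the priority rule, it leaves this position through a life of machine $p$, which removes that small task.

Inductively, a block has exactly $p$ small tasks left while its large task is in $(b_p,b_{p+1}]$, where we read $b_m=\infty$. These small tasks have positions at least $b_p+1-p\ge b_1\ge3$. So positions 1 and 2 always hold large tasks.

Up to $O(1)$ lives, there are therefore $n(m-1)$ lives of length $(1+\rho)/s-\varepsilon$ and $n$ lives of length $2\rho/s-\varepsilon$. Since $2\le s<1+\rho$, both lengths lie in $(1+\varepsilon,\rho)$ for small $\varepsilon$. In each life, $X$ completes a task from its supply whose size is $\varepsilon$ less than the length of the life.

LIS completes load $n(m+\rho-1)+O(1)$. Up to $O(1)$, $X$ completes
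$$n\left(\frac{(m-1)(1+\rho)+2\rho}{s}-2m\varepsilon\right)=n\left(\frac{\sigma(m+\rho-1)}{s}-2m\varepsilon\right).$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 9.** If $\beta\ge\rho$ and $s\ge\rho$, then $(m,\beta)$-LIS is $\min\{1,s/\sigma\}$-competitive.

*Proof.* Fix a time $t$. If fewer than $B$ tasks are pending, LIS has completed all but $B\rho$ of the injected load. Otherwise, let $t_0$ be the earliest time such that at least $B$ tasks are pending throughout $[t_0,t]$. At time $t_0$, $X$ is ahead by at most $B\rho$.

Let $F$ be the set of tasks with a full execution inside $[t_0,t]$, and let $W$ be their total size. Each has exactly one such execution, and LIS gains at least $W$ after $t_0$.

A life inside $[t_0,t]$ with no full execution is too short for $X$ to complete anything, since $\rho/s\le1$. Discard these lives, and let $U$ be the remaining total live time in $[t_0,t]$. Then $X$ gains at most $U+O(1)$.

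If a remaining life inside $[t_0,t]$ ends by interrupting a task, we say that it *loses* that task. Each such life contains a full execution, so there are at most $|F|$ losses.

A machine $p$ loses a given task $x$ at most once. Before its next loss, it fully executes a task chosen at position $b_p$. Either that task is $x$, or $x$ has already left position $b_p$ for good. So the number $k_x$ of losses of $x$ is at most $m$.

A lost task outside $F$ is either among the first $B$ tasks at time $t$, or was removed by an execution begun before $t_0$. There are at most $B+m$ such tasks. The lives containing $t_0$ or $t$ waste only $O(1)$ further work. Counting the work of LIS, and using $\sum_x k_x\le|F|$, we get
$$sU\le W+\sum_{x\in F}k_x\pi(x)+O(1)\le W+\sum_{x\in F}g(\pi(x))+O(1),$$
where $g(z)=\kappa+m\max\{z-\kappa,0\}$.

The function $g$ is convex, with $g(1)=\kappa$ and $g(\rho)=m\rho-(m-1)\kappa=\kappa\rho$. Hence $g(z)\le\kappa z$ on $[1,\rho]$. Thus $sU\le\sigma W+O(1)$, which proves the lemma. ∎

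**Theorem 4.** For $s\ge\max\{\rho,2\}$ and every integer $\beta\ge1$, the ratio of $(m,\beta)$-LIS is at most $\min\{1,s/\sigma\}$, with equality if $\beta\ge\rho$. Moreover, for $\beta\ge\rho>1$ and arbitrary $s\ge1$, it is 1-competitive if and only if $s\ge\max\{\rho,\sigma\}$.

*Proof.* Since $\sigma\ge2$, Lemmas 8 and 9 leave only the case $s<\max\{\rho,2\}$ of the last claim. We use machine 0 alone.

If $s<\rho$, put a large task before many small ones, and use lives of length strictly between 1 and $\rho/s$. LIS completes nothing, while $X$ completes a task in each life.

If $\rho\le s<2$, choose $1<\lambda<\min\{\rho,2/s\}$ and put many small tasks before many tasks of size $\lambda$. In each life of length strictly between $\lambda$ and $2/s$, LIS gains 1 and $X$ gains $\lambda$. ∎

For $m=s=\rho=2$, the example in [1] bounds the ratio of $m$-LIS by about $0.995$. Theorem 4 lowers this bound to $6/7$.

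## 6 Conclusions

For order-based algorithms, the threshold $m^2$ assumed in [1] is exactly right when $1<\rho\le4$, and is unattainable when $\rho$ is large. For fixed $m$, the best threshold lies between $(1-o(1))\log^*\rho$ and a polynomial in $\log^*\rho$. We also found the exact speedup at which non-redundant LIS becomes 1-competitive.

Several questions remain. For $m\ge3$, we have not determined the exponent of $\log^*\rho$. Our threshold lower bounds do not cover algorithms that compute with real arrival times or keep memory across crashes, and we do not know whether their thresholds must depend on $\rho$. Finally, LIS can execute tasks redundantly when $\beta<\rho$, and in that case Theorem 4 bounds its ratio only from above.

## A Omitted Proofs

**The estimate used in Theorem 2.** Write $R_k=R_k(2N;N^2)$. We have $R_1\le2N^3$. A weak form of the Erdős–Rado recursion [11] is
$$R_k\le (N^2)^{(R_{k-1})^k}\qquad(2\le k\le N).$$
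Set $z_1=2N\log(2N^3)$ and $z_k=2^{z_{k-1}}$. Then $2N\log R_k\le z_k$ by induction, since
$$2N\log R_k\le4N^2(R_{k-1})^N\le4N^2\,2^{z_{k-1}/2}\le z_k.$$
The last step uses $2^{z_{k-1}/2}\ge(2N^3)^N\ge4N^2$. Hence
$$\log^*R_N\le N+\log^*z_1\le N+\log^*N+O(1).\qquad ∎$$

**Proof of Lemma 5.** We use the following result of [6]. On a union of directed paths whose nodes have distinct names from a set of size $n$, one can compute a maximal independent set in which each node's membership depends only on its neighborhood of radius $t=O(\log^*n)$.

Let $V_0$ be the set of all indices of $w$. Suppose the indices in $V_j$ are at least $2^j$ apart. Join two of them if their distance is below $2^{j+1}$. The result is a union of paths, directed from left to right. Let $V_{j+1}$ be the maximal independent set computed as above, with the letters as names. Its indices are at least $2^{j+1}$ apart, and every index of $V_j$ is at distance less than $2^{j+1}$ from one of them.

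Take $J$ with $S\le2^J<2S$. The indices of $V_J$ are at least $S$ apart, and every index of $w$ is at distance less than $\sum_{j=1}^J2^j<4S$ from $V_J$. Membership in $V_J$ depends only on the letters within distance $D=4S(t+1)$.

Set $R=2D+1$, and select $i$ exactly when $i+D\in V_J$. This depends only on $w_i,\dots,w_{i+R-1}$, and both required properties follow from those of $V_J$. ∎
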